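\documentclass[runningheads,a4paper]{llncs}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb}

\spnewtheorem{thm}{Theorem}{\bfseries}{\upshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\upshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\upshape}
\spnewtheorem{expl}[thm]{Example}{\bfseries}{\upshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\upshape}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\upshape}

\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\bS}{\mathbf{\Sigma}}

\begin{document}
\mainmatter

\title{Limits of tableaux for set-satisfiability of countable sets of formulas in extended fuzzy logic BL}
\author{Claude}
\date{Autonomous unpublished manuscript}
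\titlerunning{Limits of tableaux for set-satisfiability}
\institute{}
\maketitle

\begin{abstract}
Ku\l acka gave a tableau calculus for the question whether a finite set of formulas of fuzzy logic BL, extended by the Baaz connective $\triangle$ and the negation ${\sim}x=1-x$, can take all its values in a given set $\K\subseteq[0,1]$. We determine the cost of passing to countable sets of formulas, when models may use any continuous t-norm and the closure of a node depends on finitely many formulas. With $\sim$, every subset of the Cantor space reduces to $\K$-satisfiability for some $\K$, using one atom. So there are $2^{2^{\aleph_0}}$ different notions of $\K$-satisfiability, and for some $\K$ every sound and complete calculus needs continuum many rule cases. Without $\sim$, every $\K$ can be replaced by a countable subset. Countably many cases then suffice, in a calculus that need not be effective, and there are exactly $\aleph_1$ notions, well-quasi-ordered by inclusion. The same holds with $\sim$ for the class of sets $\K$ that are symmetric or nowhere dense. With $\triangle$, the problem is $\bS^1_1$-hard for every non-empty $\K$ that omits $0$ or $1$, so finitely many cases suffice for no such $\K$.
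\end{abstract}

\section{Introduction}
In classical propositional logic, a tableau method for finite sets of formulas extends to countable sets at no cost: the formulas are fed in one at a time, and K\"onig's lemma supplies an open branch. In fuzzy logic, satisfiability has a parameter, the set $\K\subseteq[0,1]$ of acceptable truth values \cite{BKZ,CN}. Ku\l acka \cite{Kulacka} built a tableau calculus in which $\K$ is arbitrary. Her definitions allow any set of formulas, but her soundness and completeness theorem is for finite sets. We study how far such a theorem can be carried beyond finite sets.

Formulas of BL \cite{Hajek} are built from countably many atoms and $\bar0,\bar1$ by $\&,\to,\wedge,\vee$. We write $\neg\varphi$ for $\varphi\to\bar0$ and $\varphi\leftrightarrow\psi$ for $(\varphi\to\psi)\wedge(\psi\to\varphi)$. Throughout, $L$ is one of the four languages obtained from BL by adding none, one or both of $\triangle,\sim$, and $\mathcal F_L$ is its set of formulas. A \emph{model} consists of a continuous t-norm $\star$ and an assignment $V$ of values in $[0,1]$ to the atoms. Its evaluation $V_\star$ reads $\&$ as $\star$, $\to$ as the residuum $x\Rightarrow y=\max\{z:x\star z\le y\}$, $\wedge$ and $\vee$ as $\min$ and $\max$, $\sim$ as $1-x$, and $\triangle$ as the indicator function of $\{1\}$.

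A set $\Psi\subseteq\mathcal F_L$ is \emph{$\K$-satisfiable} if some model has $V_\star(\psi)\in\K$ for all $\psi\in\Psi$. The family of these sets is denoted by $\Sat_L(\K)$. It lies in the power set of $\mathcal F_L$, which we identify with the Cantor space. We call $\K$ \emph{proper} if it is non-empty and omits $0$ or $1$. For other sets $\K$ the problem is trivial. We call $\K$ \emph{balanced} if $\K\cap(1-\K)$ is dense in every interval in which $\K\cup(1-\K)$ is dense. Symmetric sets ($\K=1-\K$) and nowhere dense sets are balanced. We write $\cont=2^{\aleph_0}$.

We measure a calculus by its \emph{width}, the number of cases into which a node may split (Definition \ref{calculus}). Width $\cont$ is always enough, for a trivial reason. Our results are as follows.
\begin{enumerate}
\item If $L$ contains $\sim$, every subset of $2^\N$ reduces to some $\Sat_L(\K)$ by one fixed computable map. There are $2^\cont$ families $\Sat_L(\K)$, and for some $\K$ no width below $\cont$ is enough (Theorem \ref{wild}, Corollary \ref{wildcor}).
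\item If $L$ does not contain $\sim$, or if $\K$ is balanced, then $\Sat_L(\K)=\Sat_L(\K_0)$ for a countable $\K_0\subseteq\K$, and width $\aleph_0$ is enough. These families are analytic, they are well-quasi-ordered by inclusion, and there are exactly $\aleph_1$ of them (Theorem \ref{tame}).
\item If $L$ contains $\triangle$ and $\K$ is proper, then $\Sat_L(\K)$ is $\bS^1_1$-hard, and no finite width is enough (Theorem \ref{hard}).
\end{enumerate}
All the lower bounds use a single atom. We work in ZFC, and the second result assumes no definability or measurability of $\K$.

The earlier work on infinite sets that we know of concerns compactness of $\K$-satisfiability for particular t-norms \cite{BKZ,CN} and strong completeness by infinitary rules \cite{Thesis}. It is well known that $\triangle$ can destroy compactness. Hanikov\'a and Savick\'y \cite{HS} obtain continuum many satisfiability problems by varying the algebra, whereas we vary $\K$. Closest in method are Beckmann, Goldstern and Preining \cite{BGP}; see also \cite{EMS}. They show that labelled countable \emph{closed} sets of reals are well-quasi-ordered by continuous monotone embeddings, with $\aleph_1$ classes, and they use this to count G\"odel logics. We adapt their decomposition into two-sided sums and go further in three respects: (1) our countable sets may have uncountable closure, (2) uncountable sets are reduced to countable ones, (3) we show that the classification fails for two colours without the balance condition. Two colours are what $\sim$ provides.

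Section 2 collects the facts about t-norms that we need. Section 3 defines calculi and proves the third result. Section 4 gives the example behind the first result, Section 5 proves the second, and Section 6 concludes. For descriptive set theory we refer to \cite{Kechris,Moschovakis}.

\section{Decomposition theorem and rescalings}
A \emph{rescaling} is an increasing homeomorphism between two non-degenerate compact intervals. A rescaling $h$ of $[0,1]$ onto itself is \emph{symmetric} if $h(1-x)=1-h(x)$.

\begin{thm}\label{MS}(Decomposition theorem \cite{MS,Hajek})
The non-idempotent points of a continuous t-norm $\star$ form a union of disjoint open intervals $(a,b)$. On each \emph{component} $[a,b]$, the operation $\star$ is the image of the \L ukasiewicz t-norm $\max\{0,x+y-1\}$, or of the product t-norm, under a rescaling $[0,1]\to[a,b]$. If $x,y$ lie in no common component, then $x\star y=\min\{x,y\}$.
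\end{thm}

\begin{lem}\label{first}
Suppose that a model has $V(p)>0$ and $V_\star(\neg p)>0$. Then $\star$ has a \L ukasiewicz component $[0,b]$, with rescaling $g$, and $V(p)=g(\beta)$ for some $\beta\in(0,1)$. If a formula in the atom $p$, without $\sim$, has \L ukasiewicz value $t$ at $\beta$, then its value in the model is $g(t)$ for $t<1$ and $1$ for $t=1$. Moreover $w\Rightarrow y=y$ whenever $y<b\le w$.
\end{lem}
\begin{proof}
The positive numbers $V(p)$ and $V_\star(\neg p)$ have $\star$-product $0$. So they lie in one component, which begins at $0$ and has zero divisors. Its end $b$ is neutral in it, so $V(p)<b$. By Theorem \ref{MS}, $x\Rightarrow y$ is computed inside the component if $y<x<b$, and equals $y$ if $y<b\le x$. The rest follows by induction on the formula.\qed
\end{proof}

\begin{lem}\label{transfer}
Let $(\star,V)$ be a model and $h$ a rescaling of $[0,1]$ onto itself. There is a model in which every formula $\varphi$ without $\sim$ has value $h(V_\star(\varphi))$. If $h$ is symmetric, this holds for all formulas.
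\end{lem}
\begin{proof}
Take the t-norm $h(h^{-1}(x)\star h^{-1}(y))$ and the assignment $h\circ V$.\qed
\end{proof}

\begin{rem}
In \cite{Kulacka}, $\K$-satisfiability is defined over all continuous t-norms, but the decomposition theorem and the rules are written with affine rescalings only. The two readings differ. With affine components, the only non-zero value of
\[
\triangle(q\leftrightarrow{\sim}q)\wedge\triangle(q\leftrightarrow\neg q)\wedge\triangle((p\,\&\,p)\leftrightarrow q)\wedge p
\]
is $\frac34$, since the first two conjuncts force $V(q)=\frac12$ and $b=1$. By Lemma \ref{transfer}, other continuous t-norms give it every value in $(\frac12,1)$. The completeness theorem of \cite{Kulacka} should therefore be read with affine components. We follow the definition and allow all continuous t-norms.
\end{rem}

By McNaughton's theorem \cite{McNaughton}, for all integers $m,n$ there is a BL formula $\ell_{m,n}(p)$ whose \L ukasiewicz value at $t$ is $\min\{1,\max\{0,mt+n\}\}$. Put $\alpha=\sqrt2-1$. For a formula $\varphi$ in the atom $p$, let $\|\varphi\|$ be its \L ukasiewicz value at $\alpha$. These values form the dense symmetric set $D=(\mathbb Z+\mathbb Z\alpha)\cap[0,1]$, and each is attained by some $\ell_{m,n}$. For $A\subseteq D$, let $\Psi(A)$ be the set of formulas $\varphi\in\mathcal F_L$ in the atom $p$ with $\|\varphi\|\in A$. Clearly $\Psi(A)$ is $A$-satisfiable.

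\begin{lem}\label{pin}
Let $\K$ be proper and $\emptyset\ne A\subseteq D\cap(0,1)$.
\begin{enumerate}
\item If $\Psi(A)$ is $\K$-satisfiable, then a strictly increasing function maps $A$ into $\K$.
\item If $L$ contains $\sim$, then $\Psi(A)$ is $\K$-satisfiable iff a symmetric rescaling maps $A$ into $\K$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $(\star,V)$ be a model with $V_\star(\Psi(A))\subseteq\K$, and fix $\psi_0\in\Psi(A)$. For formulas $\theta$ in the atom $p$,
\begin{equation}\label{nozero}
\|\theta\|=1\quad\text{implies}\quad V_\star(\theta)\neq0 .
\end{equation}
Otherwise the members $\theta\wedge\psi_0$ and $\theta\to\psi_0$ of $\Psi(A)$ would have values $0$ and $1$.

Apply (\ref{nozero}) to $\ell_{3,0}(\neg\neg p)\wedge\ell_{-3,3}(\neg\neg p)$. This formula has value $0$ if $V(p)=0$ or $V_\star(\neg p)=0$. Hence Lemma \ref{first} applies and gives $b,g,\beta$. If $\beta\ne\alpha$, choose $m$ with $m(\alpha-\beta)\ge2$ and put $n=-\lceil m\beta\rceil$. Then $\ell_{m,n}$ contradicts (\ref{nozero}). So $\beta=\alpha$, and $g(A)\subseteq\K$. This proves part 1.

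Let $L$ contain $\sim$. Take $d\in D\cap(0,1)$ and a BL formula $\varphi$ with $\|\varphi\|=d$. Then $V_\star(\neg\varphi)=g(1-d)<b$ and $V_\star({\sim}\varphi)=1-g(d)$. If these values differ, then $\theta=(\neg\varphi\leftrightarrow{\sim}\varphi)$ has a value below $b$, whether or not $1-g(d)<b$. Some power $\theta\,\&\cdots\&\,\theta$ then has value $0$, against (\ref{nozero}). Thus $g(1-d)=1-g(d)$ on a dense set. By continuity, $b=1$ and $g$ is symmetric. The converse in part 2 follows from Lemma \ref{transfer}.\qed
\end{proof}

\section{$\K$-calculi for countable sets of formulas}
A lower bound should not depend on a choice of rules. We therefore record only the addresses of the nodes that are not closed. As in \cite{Kulacka}, a branch is open if none of its nodes is closed. A finite open branch can be continued by repeating its leaf.

\begin{defn}\label{calculus}
Let $\kappa$ be a cardinal. A \emph{$\K$-calculus of width $\kappa$} for $L$ assigns to each $\Psi\subseteq\mathcal F_L$ a set $T(\Psi)$ of finite sequences from $\kappa$, closed under initial segments, so that:
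\begin{enumerate}
\item if $s\notin T(\Psi)$, then there is a finite $\Phi\subseteq\mathcal F_L$ such that $s\notin T(\Psi')$ whenever $\Psi'\cap\Phi=\Psi\cap\Phi$;
\item $T(\Psi)$ has an infinite branch iff $\Psi$ is $\K$-satisfiable.
\end{enumerate}
\end{defn}
The first condition says that a node is closed on the evidence of finitely many formulas. The second is soundness and completeness. The rules and the closure test need not be effective, and may use any information about $\K$. Width $\cont$ is always enough: the first step guesses a member of $\Sat_L(\K)$, and the node is closed if some formula distinguishes the guess from $\Psi$.

\begin{lem}\label{upper}
\begin{enumerate}
\item There is a $\K$-calculus of width $\kappa$ iff $\Sat_L(\K)$ is the projection of a closed subset of $2^{\mathcal F_L}\times\kappa^\N$, where $\kappa$ is discrete. In particular, width $\aleph_0$ is enough iff $\Sat_L(\K)$ is analytic.
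\item If $\K$ is $\bS^1_n$, where $n\ge1$, then so is $\Sat_L(\K)$.
\end{enumerate}
\end{lem}
\begin{proof}
1. Given a calculus, the pairs $(\Psi,z)$ with $z$ a branch of $T(\Psi)$ form a closed set, by the first condition. Given a closed set $C$, enumerate $\mathcal F_L$. Put a sequence $s$ of length $k$ in $T(\Psi)$ if there is $(\Psi',z)\in C$ such that $z$ extends $s$ and $\Psi'$ agrees with $\Psi$ on the first $k$ formulas. Then $z$ is a branch of $T(\Psi)$ iff $(\Psi,z)\in C$.

2. The continuous t-norms form a closed subset of $C([0,1]^2)$, so the models form a Polish space. The map $(\star,x,y)\mapsto(x\Rightarrow y)$ is Borel, since $z\le(x\Rightarrow y)$ iff $x\star z\le y$. Hence each $V_\star(\varphi)$ is a Borel function of the model. The class $\bS^1_n$ is closed under Borel preimages, countable unions and intersections, and projections.\qed
\end{proof}

\begin{thm}\label{hard}
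If $L$ contains $\triangle$ and $\K$ is proper, then every analytic subset of $2^\N$ reduces continuously to $\Sat_L(\K)$, by sets of formulas in one atom. There is no $\K$-calculus of finite width.
\end{thm}
\begin{proof}
For $E=[i/k,j/k]\subseteq[0,1]$, possibly a single point, the \L ukasiewicz value of $\chi_E=\triangle(\ell_{k,1-i}\wedge\ell_{-k,1+j})$ is the indicator function of $E$. For a finite sequence $s$ of positive integers, let $E_s$ be the closed rational interval whose irrational points are the irrationals in $(0,1)$ with continued fraction beginning with $s$. For a tree $S$ on the positive integers put
\[
\Theta_S=\{\neg\triangle\neg p,\ \neg\triangle\neg\neg p\}\cup\{\neg\chi_{\{r\}}:r\in\mathbb Q\cap[0,1]\}\cup\{\neg\chi_{E_s}:s\notin S\}.
\]
These formulas take only the values $0$ and $1$, and the first two express the hypothesis of Lemma \ref{first}. So they can all have value $1$ iff some irrational $\beta\in(0,1)$ avoids every $E_s$ with $s\notin S$, that is, iff $S$ has an infinite branch.

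Let $\psi_0$ be $p$ if $\K$ meets $(0,1)$, and otherwise the constant whose value is in $\K$. Put $\Psi_S=\{\theta\wedge\psi_0,\ \theta\to\psi_0:\theta\in\Theta_S\}$. Since $\K$ is proper, a model that sends $\Psi_S$ into $\K$ gives every $\theta\in\Theta_S$ value $1$. Conversely, in a model of the latter kind all members of $\Psi_S$ have the value of $\psi_0$, and Lemma \ref{transfer} moves this value into $\K$. The map $S\mapsto\Psi_S$ is continuous, and the set of trees with an infinite branch is complete analytic \cite{Kechris}.

For finite $\kappa$ the space $\kappa^\N$ is compact, so a calculus of width $\kappa$ would make $\Sat_L(\K)$ closed.\qed
\end{proof}

\section{Example}
By Lemma \ref{transfer}, formulas see $\K$ only up to symmetric rescalings. To store information in $\K$ we need features that survive these maps. We find them by folding $[0,1]$ at its midpoint.

\begin{defn}
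A \emph{pattern} on a compact interval $J$ is a pair $P=(P^-,P^+)$ of subsets of the interior of $J$. Its \emph{support} is $\supp P=P^-\cup P^+$, and $P$ is \emph{countable} if its support is. The \emph{colour} of a point $x$ is the set of signs $\varepsilon$ with $x\in P^\varepsilon$. For a pattern $Q$ on $J'$, we write $P\sqsubseteq Q$ if some rescaling $h:J\to J'$ has $h(P^-)\subseteq Q^-$ and $h(P^+)\subseteq Q^+$.
\end{defn}
For $A\subseteq[0,1]$, let $\pi(A)$ be the pattern $(A\cap(0,\frac12),\,(1-A)\cap(0,\frac12))$ on $[0,\frac12]$. A symmetric rescaling maps $A$ into $\K$ iff
\begin{equation}\label{fold}
\pi(A)\sqsubseteq\pi(\K)\quad\text{and}\quad A\cap\{0,\tfrac12,1\}\subseteq\K .
\end{equation}

An \emph{$n$-block} on $[u,v]$, for $n\geq1$, is given by division points $u=t_0<\dots<t_{2n}=v$. The ends $u,v$ have both signs, and the other division points have none. The \emph{cells} $(t_i,t_{i+1})$ have only the sign $-$ for even $i$ and only the sign $+$ for odd $i$. Blocks are a continuous version of the familiar words $c(ab)^nc$, none of which is a factor of another. For a binary word $s$, let $n(s)$ be the number with binary expansion $1s$.

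\begin{expl}\label{example}
We define intervals $I_{s,t}$ and $B_{s,t}$ for binary words $s,t$ of equal length. Start with $I_{\emptyset,\emptyset}=[\frac18,\frac38]$. Divide each $I_{s,t}$ into nine equal closed parts. The first is $B_{s,t}$, and the third, fifth, seventh and ninth are the four intervals $I_{si,tj}$ with $i,j\in\{0,1\}$. For $x,y\in2^\N$, let $c(x,y)$ be the common point of the intervals $I_{x\res k,y\res k}$. The map $c$ is a homeomorphism onto a compact set that misses every $B_{s,t}$.

For $Y\subseteq2^\N\times2^\N$, let $P_Y$ be the pattern on $[0,\frac12]$ that consists of an $n(s)$-block on each $B_{s,t}$, together with the points of $c(Y)$ with the sign $-$. Put $\K_Y=P_Y^-\cup(1-P_Y^+)$.

Next put $u_k=\alpha-\alpha^{2k+2}$ and $v_k=\alpha-\alpha^{2k+3}$. These points lie in $D$ because $\alpha^2=1-2\alpha$, and the sequence $0<u_0<v_0<u_1<\cdots$ tends to $\alpha<\frac12$. For $x\in2^\N$, place an $n(x\res k)$-block on each $[u_k,v_k]$, with division points in $D$ computed from $x\res k$. Keep only the points of $D$, and add $\alpha$ with the sign $-$. Call this pattern $Q_x$, and put
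\[
\Psi_x=\Psi\bigl(Q_x^-\cup(1-Q_x^+)\bigr).
\]
The map $x\mapsto\Psi_x$ is computable. Given $\varphi$, compute $d=\min\{\|\varphi\|,1-\|\varphi\|\}$ exactly. If $d\ge\alpha$, the answer does not depend on $x$. Otherwise $d<u_k$ for some $k$, and $x\res k$ decides it.
\end{expl}

\begin{thm}\label{wild}
Let $L$ contain $\sim$. For all $Y\subseteq2^\N\times2^\N$ and $x\in2^\N$, the following are equivalent:
\begin{enumerate}
\item $\Psi_x$ is $\K_Y$-satisfiable.
\item $(x,y)\in Y$ for some $y$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{pin} and (\ref{fold}), statement 1 says that $Q_x\sqsubseteq P_Y$.

Let $(x,y)\in Y$. The disjoint intervals $B_{x\res k,y\res k}$ increase to $c(x,y)$. Send the division points of $[u_k,v_k]$ to those of $B_{x\res k,y\res k}$, send $\alpha$ to $c(x,y)$, fix $0$ and $\frac12$, and interpolate linearly. This shows that $Q_x\sqsubseteq P_Y$.

Conversely, let $h$ witness $Q_x\sqsubseteq P_Y$. The support of $P_Y$ is dense in $h([u_k,v_k])$, and the ends of this interval have both signs. In $P_Y$ only the ends of blocks have both signs, and every block has an interval free of support on each side. Hence $h([u_k,v_k])=B_{s,t}$ for some $s,t$.

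A cell of $[u_k,v_k]$ is mapped onto an open interval in which its sign is dense. That interval meets no cell of the other sign, so it lies in a single cell of $B_{s,t}$. Neighbouring cells have opposite signs and a common end, so they go into neighbouring cells. The first cell goes into the first and the last into the last. Therefore the two blocks have equally many cells, and $s=x\res k$.

For every $m$, the point $h(\alpha)=\lim_k h(u_k)$ thus lies in the closed set $\bigcup_{t\in2^m}I_{x\res m,t}$. So $h(\alpha)=c(x,y)$ for some $y$. This point is in $\supp P_Y$ and in no block, so $(x,y)\in Y$.\qed
\end{proof}

\begin{cor}\label{wildcor}
Let $L$ contain $\sim$.
\begin{enumerate}
\item There are exactly $2^\cont$ families $\Sat_L(\K)$.
\item For some coanalytic $\K$, the family $\Sat_L(\K)$ is $\bS^1_2$-complete.
\item For some $\K$ there is no $\K$-calculus of width less than $\cont$.
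\end{enumerate}
\end{cor}
\begin{proof}
For $X\subseteq2^\N$ and $Y=X\times2^\N$, the map $x\mapsto\Psi_x$ reduces $X$ to $\Sat_L(\K_Y)$. This gives part 1. For part 2, take a coanalytic $Y$ whose projection is $\bS^1_2$-complete. Then $\K_Y$ is the union of $c(Y)$ and a Borel set, and Lemma \ref{upper} gives the upper bound.

For part 3 we use the classical perfect set argument for Suslin sets \cite{Moschovakis}. Let $X$ have cardinality $\cont$ and no non-empty perfect subset, as a Bernstein set does. Suppose that $\K_{X\times2^\N}$ has a calculus of width $\kappa<\cont$. We may take $\kappa$ infinite. By Lemma \ref{upper} and the continuity of $x\mapsto\Psi_x$, the set $X$ is the projection of a closed $C\subseteq2^\N\times\kappa^\N$.

Remove from $C$ every basic open set $O$ for which the projection of $C\cap O$ has at most $\kappa$ points. There are $\kappa$ basic open sets, so the removed part projects to at most $\kappa$ points. The remainder is closed and non-empty, and each of its non-empty relatively open subsets projects to more than $\kappa$ points. Each such subset therefore contains two non-empty relatively clopen sets, as small as we wish, with disjoint projections. Iterating this splitting gives a continuous injection of $2^\N$ into $X$, a contradiction.\qed
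\end{proof}

\section{Countable $\K$-satisfiability in the balanced case}
We now show that the example needs both the negation $\sim$ and an unbalanced set. A pattern $P$ is \emph{balanced} if $P^-\cap P^+$ is dense in every interval in which $\supp P$ is dense. A compact interval $U$ is \emph{clear} for $P$ if neither of its ends is in the closure of $\supp P$. We write $P|U$ for the pattern on $U$ obtained by intersecting $P^-$ and $P^+$ with the interior of $U$. Subpatterns are defined by inclusion in both coordinates. A quasi-order is a \emph{well-quasi-order} if every sequence $q_0,q_1,\dots$ has $q_m\le q_n$ for some $m<n$. Finite products of well-quasi-orders are well-quasi-orders.

\begin{lem}\label{cantor}
Let $P$ be a countable pattern on $J$, and let $Q$ be a pattern on $J'$ with $Q^-\cap Q^+$ dense in an interval $I\subseteq J'$. Suppose that whenever an end of $J$ is in the closure of $\supp P$, the corresponding end of $J'$ is an end of $I$. Then $P\sqsubseteq Q$.
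\end{lem}
\begin{proof}
Choose a compact interval $I_0\subseteq J$ that has $\supp P$ in its interior and shares with $J$ exactly those ends that are in the closure of $\supp P$. Replace $I$ by a compact subinterval of its closure that shares exactly the corresponding ends with $J'$. By Cantor's theorem on countable dense orders, a countable dense subset of the interior of $I_0$ containing $\supp P$ is order-isomorphic to a countable dense subset of the interior of $I$ contained in $Q^-\cap Q^+$. The isomorphism extends to a rescaling $I_0\to I$, and then to a rescaling $J\to J'$.\qed
\end{proof}

The nowhere dense parts of a pattern will be described by trees. Let $\Gamma=\{\mathrm l,\mathrm r\}\times\N$, where $\mathrm l,\mathrm r$ are the two \emph{sides}, and let $\Gamma^*$ be the tree of finite words over $\Gamma$. A map $f:\Gamma^*\to\Gamma^*$ is an \emph{embedding} if for every word $s$ and side $e$ there is a strictly increasing $j:\N\to\N$ such that $f(s)(e,j(i))$ is an initial segment of $f(s(e,i))$ for all $i$. The next lemma is essentially a case of K\v r\'\i\v z's theorem on structured trees \cite{Kriz,McKay}. We derive the form we need.

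\begin{lem}\label{trees}
Let $\lambda_0,\lambda_1,\dots$ be maps from $\Gamma^*$ to one finite set. There are $m<n$ and an embedding $f$ with $\lambda_n\circ f=\lambda_m$.
\end{lem}
\begin{proof}
Let $[M]^\omega$ be the space of infinite subsets of an infinite $M\subseteq\N$, and put $X^-=X\setminus\{\min X\}$. An \emph{array} in a quasi-order $\mathcal Q$ is a locally constant map $F:[M]^\omega\to\mathcal Q$. It is \emph{bad} if $F(X)\not\le F(X^-)$ for all $X$. For sequences, $(a_i)\le(b_i)$ means that $a_i\le b_{j(i)}$ for all $i$, for some strictly increasing $j$. We use three classical facts, in which $M'$ denotes an infinite subset of $M$.
\begin{itemize}
\item[(a)] A locally constant map from $[M]^\omega$ to a finite set is constant on some $[M']^\omega$ (Galvin--Prikry; see \cite[Theorem 2.4]{McKay}).
\item[(b)] If $F$ is a bad array of sequences from $\mathcal Q$, there is a bad array $G:[M']^\omega\to\mathcal Q$ with each $G(X)$ a term of $F(X)$ (Nash-Williams \cite{NW}; see \cite[Theorem 2.22]{McKay}).
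\item[(c)] Let $<'$ be a well-founded strict partial order contained in $\le$. If there is a bad array, there is a bad array $F$ such that no bad array $G$ on any $[M']^\omega$ has $G(X)<'F(X)$ for all $X$ (the minimal bad array lemma \cite{Simpson,FPS}).
\end{itemize}

Let $N$ be the disjoint union of the labelled trees $(\Gamma^*,\lambda_n)$, with roots $o_n$. A node counts as its own descendant. For a relation $R$ on $N$, write $u\,R^+v$ if $u,v$ have the same label and for each side $e$ there is a strictly increasing $j$ with $u(e,i)\,R\,v(e,j(i))$ for all $i$. By recursion on ordinals, let $u\,R_\xi\,v$ mean that for every $\eta<\xi$ and every descendant $u'$ of $u$, some descendant $v'$ of $v$ has $u'R_\eta^+v'$. These relations decrease, so $R_\delta=R_{\delta+1}$ for some $\delta$.

Let $\mathcal Q=N\times(\delta+1)$. Write $(u',\xi')<'(u,\xi)$ if $u'$ is a descendant of $u$ and $\xi'<\xi$. The label of $q=(u,\xi)$ is that of $u$, and $q^e$ is the sequence $((u(e,i),\xi))_{i\in\N}$. By recursion on the ordinal of $q$, define
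\[
q\le r\iff\text{for each $q'<'q$ some $r'<'r$ has the label of $q'$ and $(q')^e\le(r')^e$ for both sides $e$.}
\]
Induction on the same ordinal shows that $\le$ is reflexive and transitive, and that $(u,\xi)\le(v,\zeta)$ implies $u\,R_\xi\,v$. Reflexivity and the transitivity of $<'$ show that $\le$ contains $<'$.

Suppose that $\mathcal Q$ has a bad array, and take $F$ as in (c). Choose $H(X)<'F(X)$ witnessing $F(X)\not\le F(X^-)$, as a function of the pair $(F(X),F(X^-))$. Then $H$ is locally constant. By (a), we may assume that its label is constant. Since $H(X^-)<'F(X^-)$, there is a side $e$ with $H(X)^e\not\le H(X^-)^e$. By (a), we may assume that $e$ is constant too. Now (b) gives a bad array $G$ with $G(X)$ a term of $H(X)^e$. Then $G(X)<'F(X)$ for all $X$, against (c).

In particular the array $X\mapsto(o_{\min X},\delta)$ is not bad, so $o_m\,R_\delta\,o_n$ for some $m<n$. Since $R_\delta=R_{\delta+1}$, whenever $u\,R_\delta\,v$ there is a descendant $v'$ of $v$ with $u\,R_\delta^+v'$. We can therefore define $f$ level by level, keeping $s\,R_\delta^+f(s)$.\qed
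\end{proof}

\begin{defn}
Let $x$ be an interior point of a compact interval $J$. A \emph{fan} at $x$ in $J$ is a family $(U_\gamma)_{\gamma\in\Gamma}$ of pairwise disjoint non-degenerate compact intervals in the interior of $J$, each at most half as long as $J$, such that
\[
U_{\mathrm l,0}<U_{\mathrm l,1}<\dots<x<\dots<U_{\mathrm r,1}<U_{\mathrm r,0}
\]
and both sequences converge to $x$. It \emph{covers} $P$ if its members are clear and contain all points of $J\cap\supp P$ other than $x$.

A \emph{scheme} on $J$ consists of a non-empty subtree $S\subseteq\Gamma^*$ and intervals $J_s$ for $s\in S$, with $J_\emptyset=J$. Each node of $S$ is a leaf or is \emph{inner}. An inner node $s$ has all its children in $S$, and $(J_{s\gamma})_{\gamma\in\Gamma}$ is a fan in $J_s$ at a point $x_s$.
\end{defn}
If $J$ is clear and $\supp P$ is nowhere dense in $J$, there is a covering fan at each interior point $x$. To get one, cut $J$ along two monotone sequences that tend to $x$ and avoid the closure of $\supp P$, and shrink each piece slightly. The members can have rational ends and be as short as we wish.

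We will use the following observation twice. Suppose that all fans of a scheme on $J$ cover a countable pattern $P$ on $J$. Suppose also that at each inner node $s$, except possibly the root, $x_s$ is the first point of $J_s\cap\supp P$ in a fixed enumeration. Then
\begin{equation}\label{exhaust}
\text{every point of $\supp P$ is some $x_s$ or lies in the interval of a leaf.}
\end{equation}
Indeed, any other point would lie in $J_s$ along an infinite branch, and infinitely many distinct points $x_s$ would precede it in the enumeration.

\begin{lem}\label{glue}
Let $(S,J_s,x_s)$ and $(S',J'_s,x'_s)$ be schemes on $J$ and $J'$. Let $f$ be an embedding that fixes the root, maps $S$ into $S'$, and maps inner nodes to inner nodes. For each leaf $s$ of $S$, let $g_s:J_s\to J'_{f(s)}$ be a rescaling. Then some rescaling $h:J\to J'$ extends all the $g_s$ and has $h(x_s)=x'_{f(s)}$ for every inner $s$.
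\end{lem}
\begin{proof}
We build rescalings $h_k:J\to J'$ such that, for all $s\in S$ of length $k$, the map $h_k$ takes $J_s$ onto $J'_{f(s)}$ and equals $g_s$ there if $s$ is a leaf. The choice of $h_0$ is clear. Let $s$ be inner of length $k$. Since $f$ is an embedding, the intervals $J'_{f(s\gamma)}$ form a fan at $x'_{f(s)}$ in $J'_{f(s)}$. So there is a rescaling $J_s\to J'_{f(s)}$ that sends $x_s$ to $x'_{f(s)}$, maps each $J_{s\gamma}$ onto $J'_{f(s\gamma)}$, and equals $g_{s\gamma}$ if $s\gamma$ is a leaf. Replace $h_k$ by these maps on the disjoint intervals $J_s$ to obtain $h_{k+1}$.

The word $f(s)$ is at least as long as $s$. Hence $|h_{k+1}-h_k|\le2^{-k}|J'|$ and $|h_{k+1}^{-1}-h_k^{-1}|\le2^{-k}|J|$, where $|J|$ denotes length. Both sequences converge uniformly, so their limits are mutually inverse rescalings. The values at the points $x_s$ and on the leaves never change once they are set.\qed
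\end{proof}

\begin{lem}\label{wqo}
The countable balanced patterns are well-quasi-ordered by $\sqsubseteq$.
\end{lem}
\begin{proof}
We may take all patterns on $[0,1]$. Let $\mathcal H$ be the class of countable balanced patterns whose support does not accumulate at $0$. First consider a sequence $P_0,P_1,\dots$ in $\mathcal H$ in which no support is dense in an interval $(a,1)$.

Regard $P_n$ as a pattern on $[0,2]$ and build a scheme for it. The root is inner, with a covering fan at $x_\emptyset=1$. Such a fan exists because $1$ is the midpoint and is approached from both sides by points outside the closure of $\supp P_n$. Any other node $s$ is an \emph{empty} leaf if $J_s$ misses $\supp P_n$, and a \emph{full} leaf if $P_n^-\cap P_n^+$ is dense in a subinterval of $J_s$. In the remaining case $\supp P_n$ is nowhere dense in $J_s$, by balance. Then $s$ is inner, and we take a covering fan at the first point $x_s$ of $J_s\cap\supp P_n$.

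Let $\lambda_n(s)$ record whether $s$ is the root, an empty leaf, a full leaf, outside the scheme, or another inner node, and in the last case the colour of $x_s$. Lemma \ref{trees} gives $m<n$ and an embedding $f$ that preserves these labels. Apply Lemma \ref{glue}, choosing $g_s$ by Lemma \ref{cantor} on full leaves and arbitrarily on empty ones. The resulting map fixes $1$, and by (\ref{exhaust}) its restriction to $[0,1]$ witnesses $P_m\sqsubseteq P_n$.

A member of $\mathcal H$ whose support is dense in some $(a,1)$ lies above all members of $\mathcal H$, by balance and Lemma \ref{cantor}. So $\mathcal H$ is well-quasi-ordered. Likewise, a balanced pattern with dense support lies above all countable patterns. Any other countable balanced pattern can be cut at an interior point outside the closure of its support. After rescaling, this gives the mirror image of a member of $\mathcal H$, followed by a member of $\mathcal H$. Since $\mathcal H\times\mathcal H$ is well-quasi-ordered and rescalings of the two parts can be joined, the lemma follows.\qed
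\end{proof}

Next we pass to uncountable patterns. A \emph{core} of $P$ is a countable subpattern $P_0$ such that $Q\sqsubseteq P_0$ for every countable subpattern $Q$ of $P$.

\begin{lem}\label{thincore}
Let $P$ be a pattern with nowhere dense support on a clear interval $J$ with rational ends. Then $P$ has a core.
\end{lem}
\begin{proof}
Let $\W$ be the countable family of non-degenerate clear subintervals of $J$ with rational ends. Write $W\le W'$ if $Q\sqsubseteq P|W'$ for every countable subpattern $Q$ of $P|W$. This is a quasi-order. If $Q$ is a pattern on an interval that is clear for $Q$, then
\begin{equation}\label{stretch}
Q\sqsubseteq P|U\text{ and }U\subseteq U'\quad\text{imply}\quad Q\sqsubseteq P|U',
\end{equation}
since the witnessing map can be changed near the two ends. In particular $W\subseteq W'$ implies $W\le W'$.

There is no strictly descending chain $W_0>W_1>\cdots$. Otherwise choose countable subpatterns $Q_n$ of $P|W_n$ with $Q_n\not\sqsubseteq P|W_{n+1}$. Lemma \ref{wqo} gives $m<n$ with $Q_m\sqsubseteq Q_n\sqsubseteq P|W_{m+1}$, a contradiction.

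For $x\in\supp P$, choose $W_x$ minimal among the members of $\W$ that contain $x$. These members are closed under finite intersections, so $W_x\le W$ for each of them. The \emph{type} of $x$ consists of its colour and $W_x$. There are countably many types. An uncountable set of reals contains a two-sided limit point of itself. So we can choose a countable $Z\subseteq\supp P$ with the following properties, where $P_Z=(P^-\cap Z,P^+\cap Z)$.
\begin{itemize}
\item[(i)] If $W\not\le W'$, then $P_Z|W\not\sqsubseteq P|W'$.
\item[(ii)] For each $W\in\W$ and each type, $Z$ contains all points of that type in $W$, or contains one such point that is a two-sided limit of the others.
\end{itemize}
For each pair $W\le W'$, fix a rescaling $g_{W,W'}$ witnessing $P_Z|W\sqsubseteq P|W'$. By (\ref{stretch}) and (i), for $U,U'\in\W$,
\begin{equation}\label{inherit}
U\subseteq W\text{ and }g_{W,W'}(U)\subseteq U'\quad\text{imply}\quad U\le U'.
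\end{equation}
Let $P_0$ be the restriction of $P$ to the union of the sets $g_{W,W'}(Z\cap W)$. It is countable.

\smallskip\noindent\textit{Claim.} Let $W\le W'$ and $x\in W\cap\supp P$. There are a point $y\in W'\cap\supp P_0$ whose colour includes that of $x$, a fan $(U_\gamma)$ at $x$ in $W$ that covers $P$, and a fan $(U'_\gamma)$ at $y$ in $W'$, with all members in $\W$ and $U_\gamma\le U'_\gamma$ for all $\gamma$.

\smallskip\noindent\textit{Proof of the claim.} Put $g=g_{W,W'}$. Call $U\subseteq W$ \emph{short} if $|U|<|W|/2$ and $|g(U)|<|W'|/2$. By uniform continuity, all sufficiently small intervals are short. We first find $x^*\in Z\cap W$ of the colour of $x$, a covering fan $(U_\gamma)$ at $x$ in $W$, and a fan $(U^*_\gamma)$ at $x^*$ in $W$, consisting of short members of $\W$, with $U_\gamma\le U^*_\gamma$.

If $x\in Z$, take $x^*=x$ and the same fan twice. Otherwise choose a short $O\in\W$ in the interior of $W$ with $x\in O\subseteq W_x$. By (ii), some $x^*\in Z\cap O$ has the type of $x$ and is a two-sided limit of points of that type. Choose from $\W$ a covering fan $(O_\gamma)$ at $x$ in $O$, and a fan $(O^*_\gamma)$ at $x^*$ in $O$ in which every member contains a point of that type. Then $O_\gamma\le W_x\le O^*_\gamma$. Cover $(W\setminus O)\cap\supp P$ by finitely many disjoint short members of $\W$ that lie in the interior of $W$ and miss $O$. Adding these to both fans, on the appropriate sides, gives $(U_\gamma)$ and $(U^*_\gamma)$.

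Put $y=g(x^*)$. The intervals $g(U^*_\gamma)$ form a fan at $y$ in $W'$. Since $\supp P$ is nowhere dense, they can be slightly enlarged to members $U'_\gamma$ of $\W$ that still form a fan. By (\ref{inherit}), $U^*_\gamma\le U'_\gamma$. The claim is proved.

\smallskip
Let $Q$ be a countable subpattern of $P$, with its support enumerated. Starting from $J\le J$, we build two schemes on the same tree, with $J_s\le J'_s$. A node $s$ is a leaf if $J_s$ misses $\supp Q$. Otherwise we apply the claim to the first point of $J_s\cap\supp Q$. Lemma \ref{glue}, with $f$ the identity, and (\ref{exhaust}) give $Q\sqsubseteq P_0$.\qed
\end{proof}

\begin{lem}\label{core}
Every balanced pattern $P$ has a balanced core.
\end{lem}
\begin{proof}
Take $P$ on $[0,1]$, and let $E$ be a countable dense subset of $P^-\cap P^+$. Every subpattern of $P$ that includes $(E,E)$ is balanced. If $\supp P$ is dense, then $(E,E)$ is a core by Lemma \ref{cantor}.

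Otherwise choose a non-empty set of rational cut points in $(0,1)$, outside the closure of $\supp P$ and with no accumulation point in $(0,1)$. We choose it to have a least element if $\supp P$ is dense in some $(0,a)$, and to accumulate at $0$ otherwise. We do the same at $1$. The cut points split $(0,1)$ into pieces. Let $J$ be the closure of a piece.

If $\supp P$ is nowhere dense in $J$, then both ends of $J$ are cut points, and $P|J$ has a core by Lemma \ref{thincore}. If not, then $E$ is dense in a subinterval of $J$, which can be chosen to end at $0$ or $1$ if $J$ does. Then $(E,E)|J$ is a core of $P|J$ by Lemma \ref{cantor}. Rescalings of the pieces onto themselves join to a rescaling of $[0,1]$. So the union of these cores with $(E,E)$ is a balanced core of $P$.\qed
\end{proof}

We call $\K$ \emph{tame for $L$} if $L$ does not contain $\sim$ or $\K$ is balanced.

\begin{thm}\label{tame}
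Let $L$ be any of the four languages.
\begin{enumerate}
\item If $\K$ is tame for $L$, then $\Sat_L(\K)=\Sat_L(\K_0)$ for a countable $\K_0\subseteq\K$. Hence $\Sat_L(\K)$ is analytic, and there is a $\K$-calculus of width $\aleph_0$.
\item The families $\Sat_L(\K)$ with $\K$ tame for $L$ are well-quasi-ordered by inclusion, and there are exactly $\aleph_1$ of them.
\end{enumerate}
\end{thm}
\begin{proof}
To each $A\subseteq[0,1]$ we attach a pattern $P(A)$ and a finite set $\partial A$. If $L$ contains $\sim$, they are $\pi(A)$ and $A\cap\{0,\frac12,1\}$. Otherwise they are the pattern $(A\cap(0,1),A\cap(0,1))$ on $[0,1]$ and $A\cap\{0,1\}$. In both cases $P(\K)$ is balanced if $\K$ is tame. By Lemma \ref{transfer} and (\ref{fold}),
\begin{equation}\label{mono}
P(A)\sqsubseteq P(B)\text{ and }\partial A\subseteq\partial B\quad\text{imply}\quad\Sat_L(A)\subseteq\Sat_L(B).
\end{equation}

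1. Take a balanced core of $P(\K)$. If $L$ does not contain $\sim$, enlarge both of its coordinates to its support. The result is a balanced core of the form $P(\K_0)$, for a countable $\K_0\subseteq\K$ with $\partial\K_0=\partial\K$. Let a model send $\Psi$ into $\K$, and let $A$ be the set of values of the members of $\Psi$. Then $A$ is a countable subset of $\K$, so $\Psi\in\Sat_L(A)\subseteq\Sat_L(\K_0)$ by (\ref{mono}). The other inclusion is clear. The remaining statements follow from Lemma \ref{upper}.

2. Part 1, Lemma \ref{wqo} and (\ref{mono}) give the well-quasi-ordering. For the upper bound it is enough to count the countable balanced patterns on $[0,1]$ up to mutual $\sqsubseteq$. Code them by pairs of sequences in $[0,1]$, ignoring terms equal to $0$ or $1$. Balance need only be tested on rational intervals, so it is a Borel condition. The relation $\sqsubseteq$ is analytic, since the rescalings of $[0,1]$ form a Polish space. Its strict part is therefore $\bS^1_2$, and it is well-founded by Lemma \ref{wqo}. By the Kunen--Martin theorem \cite[Section 2G]{Moschovakis}, a well-founded $\bS^1_2$ relation has rank less than $\omega_2$. Inequivalent patterns of equal rank are incomparable, so each rank has finitely many classes. Thus there are at most $\aleph_1$ classes.

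For the lower bound, choose $A_\xi\subseteq D\cap(0,1)$ of order type $\xi$ for each $1\le\xi<\omega_1$. These sets are proper, and they are tame because they are nowhere dense. The set $\Psi(A_\xi)$ is $A_\xi$-satisfiable. By Lemma \ref{pin}, it is not $A_\eta$-satisfiable for $\eta<\xi$. So the families $\Sat_L(A_\xi)$ are distinct.\qed
\end{proof}

The contrast is visible already on decidable sets of formulas.

\begin{cor}
The families $\Sat_L(\K)$ with $\K$ tame for $L$ have only countably many different restrictions to decidable sets of formulas. If $L$ contains $\sim$ and $\K$ is arbitrary, there are $\cont$ such restrictions.
\end{cor}
\begin{proof}
In the tame case the restrictions are subsets of a countable set and are well-quasi-ordered by inclusion. If there were uncountably many, the Erd\H os--Dushnik--Miller theorem would give a strictly increasing chain of length $\omega_1$ among them (see \cite{BGP}), which is impossible. The second statement follows from Theorem \ref{wild}, since $\Psi_x$ is decidable for each of the infinitely many computable $x$.\qed
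\end{proof}

\section{Conclusion and further research}
For countable sets of formulas over all continuous t-norms, the two connectives added to BL in \cite{Kulacka} have different costs. With $\triangle$ alone, Theorems \ref{hard} and \ref{tame} show that $\K$-satisfiability is complete analytic for every proper $\K$, and that the least width of a calculus is exactly $\aleph_0$. This remains true for proper balanced sets when $\sim$ is added. For general $\K$, the negation $\sim$ raises the number of notions of satisfiability from $\aleph_1$ to $2^\cont$, and in the worst case no calculus is narrower than the trivial one.

Two questions remain. Balance is sufficient for a countable subset of $\K$ to have the same satisfiable sets in the presence of $\sim$, but we do not have a characterisation of the sets with this property. Also, our calculi of width $\aleph_0$ come from the abstract Lemma \ref{upper}. It would be useful to have explicit branch expansion rules for them, at least for the sets $[r,1]$ and $\{r\}$ that define weak and strong $r$-satisfiability.

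\end{document}
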